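# On the Optimal Convergence Rate of Gradient Flow on Multi-layer Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient flow on a loss $f(W_1\cdots W_L)$, where $f$ is gradient dominant. The convergence rate is governed by the least eigenvalue of a weight-dependent operator. Min, Vidal and Mallada bounded this eigenvalue through the conserved *imbalance matrices*. Beyond three layers their bounds need a sign condition on these matrices, and beyond two layers they use the *weight product* only when the matrices are multiples of the identity. We prove an explicit bound that uses both quantities and holds for every depth, width and initialization. It equals the exact minimum of the eigenvalue, given the imbalance and the least singular value of the product, in three settings: all networks of minimal width, all networks satisfying the sign condition, and, with high probability, wide Gaussian networks of depth at least four whose product is square of fixed order at least three. For three layers, we also improve the known bound strictly whenever the product has full rank.

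## 1. Introduction

Gradient methods train deep networks quickly even though the loss is not convex, and linear networks are the simplest models in which to study why. *Landscape-based* results show that their local minima are global (Kawaguchi, 2016), but give no rate. *Trajectory-based* results do give rates, for instance for very wide networks (Du & Hu, 2019) and for nearly balanced weights whose product starts close to the target (Arora et al., 2019).

Outside these regimes, the main tool is the *imbalance* between adjacent layers, which the flow conserves (Arora et al., 2018; Du et al., 2018). For two layers, Min et al. (2022) combine it with the least singular value of the product; see also Zhang & Peyré (2026). Min, Vidal & Mallada (2023), henceforth MVM, treat deeper models. Their Theorem 2 covers all three-layer networks but ignores the product, and they ask for a bound that includes it. Their Theorem 3 covers any depth under a sign condition called unimodality, and includes the product only for homogeneous imbalance.

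Al Mamun et al. (2026) recently showed that the unimodal bound is optimal when only the imbalance is known. They also showed that a full-rank product strictly raises the minimum, and left its value as their main open question. Thus the joint effect of imbalance and product in deep networks has remained undetermined, even under unimodality.

**Our contribution**:

- We bound the rate through the imbalance and the product, at any depth and with no assumption on the weights (Theorem 1). The two-layer and deep bounds of MVM follow from ours.
- We prove that the bound is exact for minimal-width, unimodal and wide Gaussian networks (Theorem 2). This answers the question of Al Mamun et al. for every non-square product, and for square products whose least singular value is repeated.
- We add the product to the three-layer bound of MVM, which answers their question (Theorem 3).

**Notations**: Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are in decreasing order. We write $[x]_+=\max\{x,0\}$ and $\lambda_i^+=[\lambda_i]_+$. Both $\lambda_i^+$ and $\sigma_i$ are zero when $i$ exceeds a dimension of the matrix. For an $n\times m$ matrix, $\sigma_{\min}=\sigma_{\min\{n,m\}}$. The Euclidean norm is $|\cdot|$, and $e_i$ is a coordinate vector.

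## 2. Overview of the Analysis

Let $L\ge2$ and $W_l\in\mathbb R^{h_{l-1}\times h_l}$, with $h_0=n$, $h_L=m$ and $h_l\ge\min\{n,m\}$. We consider
$$W=W_1\cdots W_L,\qquad \mathcal L=f(W),\qquad \dot W_l=-\partial\mathcal L/\partial W_l .$$

**Assumption 1.** *The function $f$ has a locally Lipschitz gradient and a finite infimum $f^*$, and $\|\nabla f\|_F^2\ge\gamma(f-f^*)$ for some $\gamma>0$.*

### 2.1. Convergence via Partial Products

Let $P_k=W_1\cdots W_k$ and $Q_k=W_{L-k+1}\cdots W_L$, with $P_0=I_n$ and $Q_0=I_m$. Define
$$\mathcal TE=\sum_{l=1}^L P_{l-1}P_{l-1}^T\,E\,Q_{L-l}^TQ_{L-l},\qquad D_l=W_l^TW_l-W_{l+1}W_{l+1}^T .$$

**Lemma 1** (MVM, Lemmas 1 and 2). *Along the flow, the imbalance $D=(D_1,\dots,D_{L-1})$ is constant and $\dot{\mathcal L}=-\langle\mathcal T\nabla f(W),\nabla f(W)\rangle_F$.*

Hence $\dot{\mathcal L}\le-\gamma\lambda_{\min}(\mathcal T)(\mathcal L-f^*)$. The best bound on $\lambda_{\min}(\mathcal T)$ that the imbalance and the least singular value can provide is
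$$\alpha^*(\sigma)=\inf\{\lambda_{\min}(\mathcal T):\text{ the weights have imbalance }D\text{ and }\sigma_{\min}(W)\ge\sigma\}.$$
Each summand of $\mathcal T$ is a Kronecker product of positive semi-definite matrices, so
$$\lambda_{\min}(\mathcal T)\ge\sum_{l=1}^L\sigma_n^2(P_{l-1})\,\sigma_m^2(Q_{L-l}).\tag{1}$$
Conversely, testing with $E=uv^T$ for unit vectors $u,v$ gives
$$\lambda_{\min}(\mathcal T)\le\sum_{l=1}^L|P_{l-1}^Tu|^2\,|Q_{L-l}v|^2.\tag{2}$$
The *reversed network* $(W_L^T,\dots,W_1^T)$ has imbalance $(-D_{L-1},\dots,-D_1)$ and exchanges $n$ with $m$. It converts bounds on $P_k$ into bounds on $Q_k$.

**Key challenge**: Adjacent Gram matrices need not commute, so singular values do not multiply across layers. We instead follow a single vector backward through the network and compare its stretching factors with a scalar model. For exactness, we must then make all terms of (1) minimal at once while matching the entire spectrum of every $D_l$.

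## 3. Lessons from Scalar and Two-layer Models

Given real numbers $a_1,\dots,a_{L-1}$ and $\sigma\ge0$, there is a unique $s\in\mathbb R_{\ge0}^L$ with
$$s_l-s_{l+1}=a_l,\qquad s_1\cdots s_L=\sigma^2 .$$
Indeed, the linear equations define a half-line, along which the product increases strictly from $0$ to $\infty$. We call $s$ the *chain* with gaps $a_l$ at level $\sigma$. It lists the squared weights of a scalar network with imbalances $a_l$ and product $\sigma$.

A wider hidden layer allows one further effect, an angle between incoming and outgoing weights. The next identity describes it. It is the scalar-product case of the two-layer analysis of Min et al. (2022).

**Lemma 2.** *Let $w,z\in\mathbb R^h$ with $h\ge2$, and let $\lambda_+\ge0\ge\lambda_-$ be the extreme eigenvalues of $ww^T-zz^T$. Then $\lambda_+\le|w|^2$ and*
$$\langle w,z\rangle^2=(|z|^2+\lambda_+)(|z|^2+\lambda_-)=(|w|^2-\lambda_+)(|w|^2-\lambda_-).$$

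*Proof.* The inequality follows from $ww^T-zz^T\preceq ww^T$. On a plane containing $w$ and $z$, the trace is $|w|^2-|z|^2$ and the determinant is $\langle w,z\rangle^2-|w|^2|z|^2$. Expand both products. ∎

**Towards deep models**: We will show that a chain with at most one such angle bounds every partial product of an arbitrary network.

## 4. Convergence Results for Deep Linear Models

### 4.1. A Bound for Every Initialization

**Definition 1.** Pad any $D_l$ of order less than $n$ with zeros to order $n$. Let $p$ be the first index with $D_p\not\succeq0$, and let $\theta=\lambda_n^+(D_p)$. If there is no such index, let $p=L$ and $\theta=0$. Put
$$a_l=\lambda_n(D_l)\quad(l<p),\qquad a_l=\lambda_{\min}(D_l)\quad(l\ge p).$$
For $s\in\mathbb R^L_{\ge0}$ with $s_l-s_{l+1}=a_l$, let
$$g_l=\begin{cases}s_l+\theta,& l<p\text{ or }l=p+1,\\ s_l,&\text{otherwise.}\end{cases}$$
Choose $s$ so that $g_1\cdots g_L=\sigma^2$. The *profile* of $D$ is
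$$X_k(\sigma)=g_1\cdots g_k\quad(k\ne p),\qquad X_p(\sigma)=g_1\cdots g_{p-1}(s_p+\theta),$$
with $X_0=1$. We write $Y_k$ for the profile of the reversed network.

The choice of $s$ exists and is unique. Since $s_l\ge s_p$ for $l<p$ and for $l=p+1$, the product of the $g_l$ again increases strictly from zero along the half-line. For $k\ge1$, $X_k$ is strictly increasing in $\sigma$, and for fixed $p$ it is continuous in $(a,\theta,\sigma)$. Computing a profile requires solving one monotone scalar equation.

Define the strictly increasing function
$$\alpha(\sigma)=\sum_{l=1}^LX_{l-1}(\sigma\mathbf 1_{n\le m})\;Y_{L-l}(\sigma\mathbf 1_{m\le n}).$$

**Theorem 1.** *For all weights and all $k$, we have $\sigma_n^2(P_k)\ge X_k(\sigma_n(W))$ and $\sigma_m^2(Q_k)\ge Y_k(\sigma_m(W))$. Consequently,*
$$\lambda_{\min}(\mathcal T)\ge\alpha(\sigma_{\min}(W)).$$

The proof is in Appendix A. The same argument gives closed forms, proved in Appendix E.

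**Corollary 1.** *Let $\sigma=\sigma_{\min}(W)>0$ and $\Omega=\sum_l(\lambda_{\max}(D_l)-\lambda_{\min}(D_l))$. Then*
$$\lambda_{\min}(\mathcal T)\ge\frac{\sigma^2}{\sigma^{2/L}/L+\Omega/4}\quad(n=m),\qquad \lambda_{\min}(\mathcal T)\ge\frac{\sigma^2}{\sigma^{2/L}+\sum_l\|D_l\|_2}\quad(n\ne m).$$

**Effect of imbalance**: For $n=m$, only the spread $\Omega$ of the imbalance spectra can push the rate below the balanced value $L\sigma^{2-2/L}$. Neither bound involves $\|W\|_2$.

### 4.2. Optimality of the Bound

Following MVM, $D$ is *unimodal* if, for some $l^*$, we have $D_l\succeq0$ for $l<l^*$ and $D_l\preceq0$ for $l\ge l^*$. It is *homogeneous* if, in addition, each $D_l$ is a multiple of the identity.

**Theorem 2.** *Let $D$ be the imbalance of an initialization. In each case below, $\alpha^*(\sigma)=\alpha(\sigma)$ for all $\sigma\ge0$, and the infimum is attained with $\sigma_{\min}(W)=\sigma$.*

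1. *All hidden widths equal $\min\{n,m\}$, and $D$ is arbitrary.*
2. *$D$ is unimodal, and the widths are arbitrary.*
3. *$L\ge4$ and $n=m\ge3$ are fixed, all hidden widths equal $h$, and all initial entries are i.i.d. centered Gaussians. Here the conclusion holds with probability tending to one as $h\to\infty$.*

*In cases 1 and 2, the product of the minimizing weights can be any prescribed $V$ with $\sigma_{\min}(V)=\sigma$, except possibly when $n=m\ge2$ and $\sigma_{n-1}(V)>\sigma_n(V)$. In that exception, the infimum for the prescribed $V$ lies between $\alpha(\sigma_n(V))$ and $\alpha(\sigma_{n-1}(V))$.*

*Proof Sketch.* We build a direct sum in which one summand realizes $X$ and another realizes $Y$, and apply (2). The remaining summands must carry the unused eigenvalues of $D$. In cases 1 and 2, scalar networks suffice (Appendix B). In case 3 this is an instance of Horn's problem, whose inequalities we show to hold with room to spare (Appendix C). ∎

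**Effect of product**: In case 3, $X_k(0)=Y_k(0)=0$ for $k\ge2$ with high probability, so $\alpha^*(0)=0$. Information beyond the imbalance is therefore necessary. For a small example, take $L=3$, all widths $2$, $D_1=D_2=\operatorname{diag}(1,-1)$ and $\sigma^2=6$. Both profiles come from the chain $(1,2,3)$, so $\alpha^*(\sigma)=2+1+2=5$. The bound of MVM is zero here.

**Comparison with prior work**: For $L=2$, $X_1$ is the larger root of
$$(x-\lambda_n^+(D_1))(x+\lambda_1^+(-D_1))=\sigma_n^2(W),$$
and we recover the bound of Min et al. (2022). For unimodal $D$, $\alpha(0)$ is the product of cumulative imbalances in equation (18) of MVM, and its optimality is due to Al Mamun et al. For homogeneous $D$ and $n=m$, we get $\alpha=\sum_l\prod_{k\ne l}s_k$, of which equation (19) of MVM is a lower estimate (their Lemma I.2).

Two printed formulas of MVM need care when $n\ne m$. In their (9), $\sigma_n$ and $\sigma_m$ should be exchanged. Their (19) requires $n=m$, as $W_1=1$, $W_2=(1,0)$ shows.

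*Table 1. Bounds in terms of imbalance and product.*

| Setting | MVM; Al Mamun et al. | This paper |
|---|---|---|
| Unimodal | $\alpha(0)$, exact at $\sigma=0$ | $\alpha(\sigma)$, exact for all $\sigma$ |
| Homogeneous, $n=m$ | lower estimate of $\alpha(\sigma)$ | $\alpha(\sigma)$, exact |
| General, $L=3$ | imbalance only | strictly larger for $\sigma>0$ |
| General, $L\ge4$ | none | $\alpha(\sigma)$, exact in cases 1 and 3 |

### 4.3. Three-layer Model

For three layers, the interior eigenvalues of $D_1,D_2$ can also be used. Put
$$\vartheta=\lambda_n^+(D_1),\quad \beta_i=\lambda_i^+(-D_1),\quad \kappa_i=\lambda^+_{i+n-1}(D_2),\quad c_l=\lambda_1^+(-D_l),$$
$$\eta_k=\sum_i[\kappa_i^k-\beta_i^k]_+,\qquad \Delta=\vartheta+\eta_1,\qquad \Gamma=\vartheta\eta_1+\tfrac12(\eta_1^2+\eta_2).$$
The matrix $-D_1$ has at most $n$ negative eigenvalues, and $D_2$ has at most $h_1$ positive ones. Expanding Definition 2 of MVM therefore gives $\Delta_{21}=\Delta$ and $\Delta_{21}^{(2)}=\eta_2-\vartheta^2$. With primes denoting the reversed network, their Theorem 2 reads
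$$\lambda_{\min}(\mathcal T)\ge\Gamma+\Delta\Delta'+\Gamma'.$$
Define
$$\Phi_1(x)=(x-\Delta)(x+c_1)(x+c_1+c_2),\qquad \Phi_2(x)=(x-\Gamma)\Big(\tfrac{c_1+\sqrt{c_1^2+4x}}2+c_2\Big).$$

**Theorem 3.** *Let $L=3$, and let $\xi_1\ge\Delta$ and $\xi_2\ge\Gamma$ be the unique solutions of $\Phi_k(\xi_k)=\sigma_n^2(W)$. Then $\sigma_n^2(P_k)\ge\xi_k$ for $k=1,2$, and*
$$\lambda_{\min}(\mathcal T)\ge\xi_2+\xi_1\xi_1'+\xi_2' .$$
*This equals the bound of MVM if $\sigma_{\min}(W)=0$ and is strictly larger otherwise.*

The proof is in Appendix D. Theorems 1 and 3 can be combined by using $\max\{X_k,\xi_k\}$ and $\max\{Y_k,\xi_k'\}$ in (1).

### 4.4. Implication on Convergence

Define the *margin* $\nu=\inf\{\sigma_{\min}(V):f(V)\le\mathcal L(0)\}$. If $f$ is $K$-smooth and $\mu$-strongly convex with minimizer $W^*$, Weyl's inequality gives
$$\nu\ge\big[\sigma_{\min}(W^*)-\sqrt{K/\mu}\,\|W(0)-W^*\|_F\big]_+,$$
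and the right side is the margin used by MVM.

**Corollary 2.** *Under Assumption 1, the following hold.*

1. *For every initialization, $\mathcal L(t)-f^*\le e^{-\gamma\alpha(\nu)t}(\mathcal L(0)-f^*)$ for all $t\ge0$.*
2. *If $W(t)$ tends to a minimizer $W^*$, then $\limsup_{t\to\infty} t^{-1}\log(\mathcal L(t)-f^*)\le-\gamma\alpha(\sigma_{\min}(W^*))$.*
3. *In the cases of Theorem 2, this exponent is attained. For each $\sigma>0$, there are $W^*$ with $\sigma_{\min}(W^*)=\sigma$ and a trajectory with imbalance $D$ for $f=\frac12\|W-W^*\|_F^2$, where $\gamma=2$, such that $t^{-1}\log\mathcal L(t)\to-2\alpha(\sigma)$.*

## 5. Conclusion and Discussion

Two scalar equations turn the imbalance and the margin into a convergence rate for any linear network. For minimal-width, unimodal and the wide Gaussian networks above, no better rate follows from this information.

We have not determined $\alpha^*$ for every wide network, and Theorem 3 shows that interior eigenvalues can matter there. The exact minimum for a prescribed square product with a simple least singular value also remains open. Finally, when $\alpha(0)=0$, our guarantee begins only once the margin is positive.

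## A. Proof of Theorem 1

By reversal and (1), it suffices to bound $\sigma_n^2(P_k)$. Write $\sigma=\sigma_n(W)$.

### A.1. Comparison with a Chain

We use the following *crossing principle*. Suppose a finite positive sequence has product at least $1$, and its entries that are at least $1$ form an initial segment. Then every initial product is at least $1$. Indeed, either all its factors are at least $1$, or all omitted factors are less than $1$.

The next proof adapts the classical norm comparison along orbits of a hyponormal operator (Stampfli, 1962).

**Lemma A.1.** *If $\sigma>0$ and $s$ is the chain with gaps $\lambda_{\min}(D_l)$ at level $\sigma$, then $\sigma_n^2(P_k)\ge s_1\cdots s_k$.*

*Proof.* Fix a unit $u\in\mathbb R^n$, and choose $y$ with $Wy=u$ and $|y|\le1/\sigma$. Normalizing the vectors $W_{l+1}\cdots W_Ly$ gives unit vectors $y_0=u,y_1,\dots,y_L$ and numbers $r_l>0$ with $W_ly_l=\sqrt{r_l}\,y_{l-1}$. Put $R_k=r_1\cdots r_k$. Since $P_ky_k=\sqrt{R_k}\,u$,
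$$|P_k^Tu|^2\ge R_k,\qquad R_L\ge\sigma^2.\tag{3}$$
Moreover $W_{l+1}W_{l+1}^T\succeq r_{l+1}y_ly_l^T$. Hence, evaluating at $y_l$ for the second inequality,
$$W_l^TW_l-r_{l+1}y_ly_l^T\succeq D_l,\qquad r_l-r_{l+1}\ge\lambda_{\min}(D_l).\tag{4}$$
Thus $r_{l+1}\ge s_{l+1}$ implies $r_l\ge s_l$. Apply the crossing principle to $r_l/s_l$. ∎

### A.2. The Full Profile

**Reduction.** Pad all widths, including $h_L$, with zeros until they are at least $n$. Then treat $l=1,\dots,p-1$ in order. At step $l$, the matrix $W_l$ has $n$ rows. Since $D_l\succeq0$, its row space contains the column space of $W_{l+1}$. Choose $U$ with $n$ orthonormal columns whose span contains that row space, and replace $(W_l,W_{l+1})$ by $(W_lU,U^TW_{l+1})$.

This preserves every $P_kP_k^T$, the other imbalances, and the $n$ largest eigenvalues of $D_l$. So we may assume $h_l=n$ for $l<p$ and $a_l=\lambda_{\min}(D_l)$ for all $l$. If $\sigma>0$ and $\theta=0$, Lemma A.1 finishes the proof.

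**The case $\sigma>0$, $\theta>0$.** Here $h_p>n$, because $D_p$ has $n$ positive eigenvalues and a negative one. Keep the notation of Lemma A.1, and let
$$S=\{y:W_py\in\mathbb Ry_{p-1}\}.$$
Since $W_p$ maps onto $\mathbb R^n$, the subspace $S$ has codimension $n-1$ and dimension at least two. It contains $y_p$. There is $w\in S$ with $W_py=\langle w,y\rangle y_{p-1}$ on $S$. Put $\rho=|w|^2$. Using $w/|w|$ in place of $y_p$ in (3) and (4) gives
$$|P_p^Tu|^2\ge R_{p-1}\rho,\qquad r_{p-1}\ge\rho+a_{p-1}\quad(\text{if }p>1).\tag{5}$$

By (4), $ww^T-r_{p+1}y_py_p^T$ dominates the compression of $D_p$ to $S$. Cauchy interlacing shows that its extreme eigenvalues satisfy $\lambda_+\ge\theta$ and $\lambda_-\ge a_p$. Put $\phi(x)=(x-\theta)(x-a_p)$. As $\langle w,y_p\rangle^2=r_p$, Lemma 2 gives $\rho\ge\theta$ and
$$r_pr_{p+1}=(r_{p+1}+\lambda_+)(r_{p+1}+\lambda_-)\le\phi(\rho).\tag{6}$$
The function $\phi$ increases strictly on $[\theta,\infty)$, and
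$$g_pg_{p+1}=(s_{p+1}+\theta)(s_{p+1}+a_p)=\phi(s_p+\theta).$$
From (5) and (6), we obtain
$$r_{p+1}\ge s_{p+1}\ \Rightarrow\ r_pr_{p+1}\ge g_pg_{p+1}\ \Rightarrow\ \rho\ge s_p+\theta\ \Rightarrow\ r_{p-1}\ge g_{p-1},$$
where the last step is omitted if $p=1$. Together with (4), this lets us apply the crossing principle to
$$\frac{r_1}{g_1},\dots,\frac{r_{p-1}}{g_{p-1}},\ \frac{r_pr_{p+1}}{g_pg_{p+1}},\ \frac{r_{p+2}}{g_{p+2}},\dots,\frac{r_L}{g_L}.$$
Hence $R_k\ge X_k$ for all $k\ne p$.

It remains to show $R_{p-1}\rho\ge X_p$. This is immediate if $\rho\ge s_p+\theta$. Otherwise, note that $\psi(x)=\phi(x)/x$ is increasing for $x>0$, because $\theta a_p<0$. Thus
$$R_{p-1}\rho\,\psi(s_p+\theta)\ge R_{p-1}\phi(\rho)\ge R_{p+1}\ge X_{p+1}=X_p\,\psi(s_p+\theta),$$
and we divide by $\psi(s_p+\theta)>0$.

**The case $\sigma=0$.** Perturb $W_p,\dots,W_L$ slightly to $\tilde W_p,\dots,\tilde W_L$ whose product has rank $n$. For $l=p-1,\dots,1$, take a polar decomposition $W_l=O_l(W_l^TW_l)^{1/2}$ and put
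$$\tilde W_l=O_l(D_l+\tilde W_{l+1}\tilde W_{l+1}^T)^{1/2}.$$
These matrices are invertible and preserve $D_1,\dots,D_{p-1}$. The perturbed network therefore has a product of rank $n$ and the same index $p$. It tends to the original network as the perturbation vanishes, so the claim follows by continuity. ∎

## B. Proof of Theorem 2, Cases 1 and 2

Orthogonal changes of basis in the hidden layers conjugate the $D_l$ independently and preserve $W$ and $\mathcal T$. Orthogonal changes at the two ends preserve $D$ and the spectrum of $\mathcal T$. It therefore suffices to match the spectra of the $D_l$ and the singular values of the product. By reversal, assume $n\le m$. As in Al Mamun et al., we use diagonal weights, and we call their $(i,i)$ entries *path $i$*.

**Case 1.** For $i\le n$, let path $i$ be the scalar network of the chain with gaps $\lambda_i(D_l)$ at level $\sigma$. Set the last $m-n$ columns of $W_L$ to zero. Here $\theta=0$ and $a_l=\lambda_n(D_l)$, so $|P_k^Te_n|^2=X_k(\sigma)$. If $n=m$, then likewise $|Q_ke_1|^2=Y_k(\sigma)$. If $n<m$, then $Q_ke_m=0$ for $k\ge1$. In both cases (2) gives $\lambda_{\min}(\mathcal T)\le\alpha(\sigma)$, and Theorem 1 gives equality.

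**Case 2.** In the given initialization, the ranks of the layers are nonincreasing up to layer $l^*$ and nondecreasing afterward. For $l<l^*$, the relation $0\preceq D_l\preceq W_l^TW_l$ gives $\operatorname{rank}D_l\le n$. For $l\ge l^*$, the relation $0\preceq-D_l\preceq W_{l+1}W_{l+1}^T$ gives
$$\operatorname{rank}D_l\le\min\{h_{k-1},h_k\}\quad\text{for all }k>l.\tag{7}$$

For $i\le n$, give path $i$ level $\sigma$, with gaps $\lambda_{n+1-i}(D_l)$ for $l<l^*$ and $-\lambda_i^+(-D_l)$ for $l\ge l^*$. For $n<i\le m$, give path $i$ the squared weight $\sum_{l^*\le l<k}\lambda_i^+(-D_l)$ in layer $k$. By (7), every nonzero entry fits in its layer. All spectra match.

Both profiles have $\theta=0$. Path $1$ has gaps $a_l$, so $|P_k^Te_1|^2=X_k(\sigma)$. If $n=m$, path $m$ is the reversal of the chain defining $Y$, so $|Q_ke_m|^2=Y_k(\sigma)$. If $n<m$, that chain is taken at level zero. It then vanishes at layer $l^*$ and agrees with path $m$ from that layer on, so $|Q_ke_m|^2=Y_k(0)$. Again (2) and Theorem 1 give equality.

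**Prescribed product.** The argument used the level of one path if $n<m$, and of two paths if $n=m\ge2$. Assign the smallest singular values of $V$ to these paths and the others to the remaining paths. This gives equality outside the exceptional case. In that case, it gives the upper bound $\alpha(\sigma_{n-1}(V))$ by monotonicity of the profiles. ∎

## C. Proof of Theorem 2, Case 3

### C.1. Cited Results

Let $\pi$ be the Marchenko–Pastur law on $[0,4]$, and let $\pi'$ be the law of the difference of two free variables with law $\pi$. The support of $\pi'$ is a symmetric interval (Nica & Speicher, 1998). Both laws thus have continuous quantile functions. A decreasing vector $x\in\mathbb R^N$ is *$\epsilon$-close* to a law if $|x_i-q(i/N)|\le\epsilon$ for all $i$, where $q$ is the decreasing quantile function.

**(R) Strong convergence.** Let $A,B$ be Gram matrices of independent $N\times N$ real or complex matrices with i.i.d. centered Gaussian entries of variance $1/N$. The spectral distributions of $A,B,A-B$ converge to $\pi,\pi,\pi'$, and their extreme eigenvalues converge to the ends of the supports (Haagerup & Thorbjørnsen, 2005; Schultz, 2005). So the spectra are $o(1)$-close to these laws in probability.

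**(H) Horn's problem** (Klyachko, 1998; Fulton, 2000, whose Theorem 3 gives the real case). For $0<r<N$, there is a family of triples $(I_1,I_2,I_3)$ of $r$-subsets of $\{1,\dots,N\}$ with these properties.

- Decreasing vectors $x^1,x^2,x^3$ with total sum zero are the spectra of real symmetric matrices summing to zero if and only if $\sum_j\sum_{i\in I_j}x_i^j\le0$ for all $r$ and all triples.
- For each triple and any complete flags $F^1,F^2,F^3$ in $\mathbb C^N$, some $r$-dimensional subspace $S$ satisfies $\dim(S\cap F_i^j)\ge k$ whenever $i$ is the $k$-th smallest element of $I_j$.

**(N) Nets** (Szarek, 1998). For $0<\epsilon<1$, the rank-$r$ orthogonal projections on $\mathbb C^N$ have an operator-norm $\epsilon$-net of size at most $(C/\epsilon)^{2r(N-r)}$, with $C$ universal.

### C.2. An Auxiliary Lemma

**Lemma C.1.** *There is $\epsilon_0>0$ such that the following holds for all large $N$. If $z,z',x\in\mathbb R^N$ are $\epsilon_0$-close to $\pi,\pi,\pi'$ and $\sum z_i-\sum z_i'=\sum x_i$, then some real symmetric matrices with spectra $z,z'$ have a difference with spectrum $x$.*

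*Proof.* Take complex $A,B$ as in (R).

**No nearly invariant subspace.** We use a volume argument in the spirit of von Neumann (1942). Fix a projection $\Pi$ of rank $r\le N/2$, and put $d=r(N-r)$. Then $\|\Pi^\perp A\Pi\|_F$ is distributed as $\|G_2^*G_1\|_F$, where $G_1,G_2$ are independent Gaussian blocks of sizes $N\times r$ and $N\times(N-r)$.

The determinant $\det(NG_1^*G_1)$ is distributed as a product of independent Gamma variables of shapes $N,\dots,N-r+1$. The moment of order $-(N-r)$ of each is at most $1/(N-r)!$. Integrating first over $G_2$ gives
$$\mathbb E\,e^{-tN\|G_2^*G_1\|_F^2}=\mathbb E\det(I+tG_1^*G_1)^{-(N-r)}\le t^{-d}\Big(\frac{N^{N-r}}{(N-r)!}\Big)^r\le(2e/t)^d .$$
Markov's inequality with $t=\epsilon^{-2}$ yields
$$\Pr\big(\|\Pi^\perp A\Pi\|_F\le\epsilon\sqrt r\big)\le(2e^3\epsilon^2)^d .$$
By independence and (N), the probability that this event occurs for both $A$ and $B$ at some point of an $\epsilon/40$-net is at most $(C'\epsilon^2)^d$. For a small fixed $\epsilon$, the sum over $r$ tends to zero.

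If $\|A\|_2,\|B\|_2\le5$, moving to a nearest net point changes each Frobenius norm by at most $10\sqrt{2r}\,\epsilon/40<\epsilon\sqrt r/2$. Ranks above $N/2$ are handled by exchanging $\Pi$ and $\Pi^\perp$. So, for all large $N$, we can fix $A,B$ of norm at most $5$, with spectra as in (R), such that every projection of every rank $r$ satisfies
$$\|\Pi^\perp A\Pi\|_F^2+\|\Pi^\perp B\Pi\|_F^2\ge\tfrac14\epsilon^2\min\{r,N-r\}.\tag{8}$$

**Slack in Horn's inequalities.** Put $(M_1,M_2,M_3)=(A,-B,B-A)$. Each has norm at most $5$. Fix a triple in (H), let $F_i^j$ be spanned by the top $i$ eigenvectors of $M_j$, and let $\Pi$ project onto the resulting subspace $S$.

Fix $j$, and write $I_j=\{i_1<\dots<i_r\}$, $H=5I-M_j\succeq0$ and $\mu_k=5-\lambda_{i_k}(M_j)\le10$. On $S\cap F^j_{i_k}$, the Rayleigh quotients of $H$ and $H^2$ are at most $\mu_k$ and $\mu_k^2$. By the min-max principle, the $k$-th smallest eigenvalue $\nu_k$ of the compression of $H$ to $S$ lies in $[0,\mu_k]$, and $\operatorname{tr}(\Pi H^2)\le\sum\mu_k^2$. Therefore
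$$\|\Pi^\perp M_j\Pi\|_F^2=\operatorname{tr}(\Pi H^2)-\sum_k\nu_k^2\le20\sum_k(\mu_k-\nu_k)=20\Big(\operatorname{tr}(\Pi M_j)-\sum_{i\in I_j}\lambda_i(M_j)\Big).$$
Summing over $j$ and using (8) gives
$$\sum_j\sum_{i\in I_j}\lambda_i(M_j)\le-\tfrac1{80}\epsilon^2\min\{r,N-r\}.$$
If every eigenvalue moves by at most $\delta$ and the total sum stays zero, the left side changes by at most $3\delta\min\{r,N-r\}$. Take $\epsilon_0=\epsilon^2/480$ and $\delta=2\epsilon_0$, and apply (H) to the sorted vectors $z,-z',-x$. ∎

### C.3. Construction of the Minimizer

By scaling, assume the variance is $1/h$. All limits are in probability, and the events used do not depend on $\sigma$.

**The spectra.** For $t>0$, the number of eigenvalues of $D_1$ above $t$ equals the number of eigenvalues of $W_1(W_2W_2^T+tI)^{-1}W_1^T$ above $1$. Given $W_2$, the entries of this $n\times n$ matrix have variance $O(1/h)$. It therefore converges to $\frac12(\sqrt{1+4/t}-1)I_n$, as also used by Al Mamun et al. Hence $D_1$ has exactly $n$ positive eigenvalues, all tending to $1/2$.

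By interlacing, the magnitudes of its other eigenvalues are $o(1)$-close to $\pi$. The same statements hold for $-D_{L-1}$. By (R), the spectra of the middle matrices $D_2,\dots,D_{L-2}$ are $o(1)$-close to $\pi'$. In particular, both profiles have $p=1$.

We build a direct sum of $n$ networks, each with one input and one output.

**The first $n-1$ summands.** Let $s$ be as in Definition 1. Choose $w,z\in\mathbb R^2$ with
$$|w|^2=s_1+\theta,\qquad|z|^2=s_2,\qquad\langle w,z\rangle^2=s_1(s_2+\theta).$$
This is possible because $(s_1+\theta)s_2-s_1(s_2+\theta)=-\theta a_1\ge0$. By trace and determinant, $ww^T-zz^T$ has eigenvalues $\theta$ and $a_1$. The network $(w^T,z,\sqrt{s_3},\dots,\sqrt{s_L})$ thus has $|P_k|^2=X_k(\sigma)$. It uses $\lambda_n(D_1)$ and the least eigenvalue of each $D_l$.

The second summand is the reversed construction, which realizes $Y$. It uses $-\lambda_n(-D_{L-1})$ and the largest eigenvalue of each $D_l$.

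Add $n-3$ scalar networks at level $\sigma$. Each takes an unused positive eigenvalue of $D_1$, an unused negative eigenvalue of $D_{L-1}$, and an unused eigenvalue of size $o(1)$ from each middle matrix.

**The last summand.** Put $N=h-n$. The remaining eigenvalues are:

- for $D_1$, one positive value and $-\beta_1,\dots,-\beta_{N-1}$, with $\beta_1\ge\dots\ge\beta_{N-1}\ge0$;
- for each middle $D_l$, one value $d_l=o(1)$ and a vector $x^l\in\mathbb R^N$ that is $o(1)$-close to $\pi'$;
- for $D_{L-1}$, one negative value and $\beta_1'\ge\dots\ge\beta'_{N-1}\ge0$.

We have $\sum_l\operatorname{tr}D_l=\|W_1\|_F^2-\|W_L\|_F^2\to0$. The limits of all eigenvalues outside the lists $\beta,x^l,\beta'$ cancel. Hence
$$\sum_i\beta_i-\sum_i\beta'_i-\sum_{l,i}x_i^l\to0.\tag{9}$$

Set $\beta_N=0$. Choose $z^2\in\mathbb R^N$ with $z_i^2\in[\beta_{i+1},\beta_i]$ for $i<N$ and $z_N^2=0$, where superscripts index layers. Its sum can be any value from $\sum\beta_i-\beta_1$ to $\sum\beta_i$, and $\beta_1\to4$. Choose $z^{L-1}$ similarly from $\beta'$. By (9), we can arrange $\sum_i z_i^2-\sum_i z_i^{L-1}=\sum_{l,i}x_i^l$ exactly. Take the intermediate $z^l$ to be multiples of $z^2$ such that
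$$\sum_iz_i^l-\sum_iz_i^{l+1}=\sum_ix_i^l,\qquad 2\le l\le L-2.$$
The right sides are $o(N)$, so every $z^l$ is nonnegative and $o(1)$-close to $\pi$.

Let $Z_l=\operatorname{diag}(z^l)$. Lemma C.1 gives orthogonal $U_l,V_l$ such that $U_lZ_lU_l^T-V_lZ_{l+1}V_l^T$ has spectrum $x^l$. With $V_1=U_{L-1}=I$, put $C_l=V_{l-1}Z_l^{1/2}U_l^T$ for $2\le l\le L-1$. Delete the zero last row of $C_2$ and the zero last column of $C_{L-1}$. Let layer $l$ be $\sqrt{r_l}\oplus C_l$, where $r_l-r_{l+1}=d_l$ and $r_2$ is large. The middle imbalances now have the required spectra.

The left Gram matrix of layer $2$ is $\operatorname{diag}(r_2,z_1^2,\dots,z_{N-1}^2)$, whose entries interlace the required spectrum of $-D_1$. The converse of rank-one interlacing (Horn & Johnson, 2012, Theorem 4.3.26) gives a first layer $u^T$ producing that spectrum. Necessarily $u_1^2\ge r_2-\beta_1$. In the same way we obtain a last layer $v$ with $v_1^2\ge r_{L-1}-\beta_1'$.

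Changing the sign of $u_1$ preserves the spectrum. For one of the two signs, the product has magnitude at least $|u_1v_1|\sqrt{r_2\cdots r_{L-1}}$, which exceeds $\sigma$ when $r_2$ is large.

The direct sum has the required widths and spectra, and $\sigma_{\min}(W)=\sigma$. Apply (2) to the input of the first summand and the output of the second. With Theorem 1, this gives $\lambda_{\min}(\mathcal T)=\alpha(\sigma)$. ∎

## D. Proof of Theorem 3

The quantities in $\sigma_n^2(P_k)\ge\xi_k$ are continuous in the weights and unchanged by zero padding of $h_1,h_2,h_3$. So we may assume $\sigma_n(W)>0$. Then any $x\ge0$ with $\Phi_k(x)\ge\sigma_n^2(W)$ satisfies $x\ge\xi_k$.

### D.1. One Input and One Output

Let $W_1=u^T$, $W_3=v$, $x_1=|u|^2$ and $x_2=|W_2^Tu|^2$. We show $W^2\le\Phi_k(x_k)$. By padding, continuity and rotation, assume $W_2=\operatorname{diag}(\sqrt{z_i})$ with $z_1>\dots>z_h>0$ and $h\ge2$.

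Call $q\in\mathbb R^h$ *interlacing* if $z_{i+1}\le q_i\le z_i$, where $z_{h+1}=-\infty$. For such $q$, put
$$\omega_i(q)=\frac{\prod_j(z_i-q_j)}{\prod_{j\ne i}(z_i-z_j)}\ge0.$$
Expanding $\prod_j\frac{t-q_j}{t-z_j}=1+\sum_i\frac{\omega_i(q)}{t-z_i}$ at infinity gives
$$\sum_i\omega_i(q)=\sum_i(z_i-q_i),\qquad2\sum_iz_i\omega_i(q)=\Big(\sum_i(z_i-q_i)\Big)^2+\sum_i(z_i^2-q_i^2).\tag{10}$$

The spectra $\hat\beta$ of $-D_1$ and $\hat\kappa$ of $D_2$ are interlacing. The rank-one determinant formula (Golub, 1973) gives $u_i^2=\omega_i(\hat\beta)$ and $v_i^2=\omega_i(\hat\kappa)$. For $i<h$ we have $\hat\beta_i=\beta_i$ and $\hat\kappa_i=\kappa_i$. Also, $\{0,\hat\beta_h\}=\{\beta_h,-\vartheta\}$.

Put $\bar q_i=\max\{\beta_i,\kappa_i\}$, so that $\sum_i(\bar q_i^k-\beta_i^k)=\eta_k$. Applying (10) to $\hat\beta$ and $\bar q$ yields
$$x_1-\Delta=\sum_i\omega_i(\bar q),\qquad x_2-\Gamma=\sum_i(z_i+\Delta)\,\omega_i(\bar q).\tag{11}$$

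For $t\le z_h$, let $q[t]$ have entries $\min\{\beta_i,\kappa_i\}$ for $i<h$ and last entry $t$. It is interlacing, and $\sum_i\omega_i(q[t])\le z_1-t$ by (10). Put $\rho=\min\{\beta_h,\hat\kappa_h\}\ge-c_2$. The multisets $\{0,\hat\beta_h,\hat\kappa_h\}$ and $\{\bar q_h,-\vartheta,\rho\}$ coincide, so regrouping factors gives
$$z_iu_i^2v_i^2=(z_i-\rho)\,\omega_i(\bar q)\,\omega_i(q[-\vartheta])=(z_i+\vartheta)\,\omega_i(\bar q)\,\omega_i(q[\rho]).$$
Apply Cauchy–Schwarz to $W=\sum_i\sqrt{z_i}\,u_iv_i$ with each factorization. By (11) and $\vartheta\le\Delta$,
$$W^2\le(x_1-\Delta)(z_1+c_2)(z_1+\vartheta),\qquad W^2\le(x_2-\Gamma)(z_1+c_2).$$
Finally, $x_1=\sum_i(z_i-\hat\beta_i)\ge z_1-c_1+\vartheta$, and $x_2\ge z_1u_1^2\ge z_1(z_1-c_1)$. Substituting the resulting upper bounds on $z_1$ proves $W^2\le\Phi_k(x_k)$.

### D.2. General Dimensions

We restrict the network to subspaces that the layers map into each other, a device also used by Al Mamun et al. Fix a unit $u\in\mathbb R^n$. Choose a unit $v$ with $Wv=\omega u$ and $\omega\ge\sigma_n(W)$. For $k=1,2$, let the columns of $U_k$ be an orthonormal basis of $\{y:P_ky\in\mathbb Ru\}$, which has codimension $n-1$. The network
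$$(u^TW_1U_1,\ U_1^TW_2U_2,\ U_2^TW_3v)$$
has one input, one output and product $\omega$. Marking its quantities with tildes, we have $\tilde x_k=|U_k^TP_k^Tu|^2\le|P_k^Tu|^2$.

Each layer maps one chosen subspace into the preceding one. Hence $\tilde W_l^T\tilde W_l=U_l^TW_l^TW_lU_l$, whereas $\tilde W_{l+1}\tilde W_{l+1}^T\preceq U_l^TW_{l+1}W_{l+1}^TU_l$. So $\tilde D_l\succeq U_l^TD_lU_l$, and interlacing gives
$$\tilde\vartheta\ge\vartheta,\qquad\tilde\kappa_i\ge\kappa_i,\qquad\tilde\beta_i\le\beta_i,\qquad\tilde c_l\le c_l.$$
Thus $\tilde\Delta\ge\Delta$ and $\tilde\Gamma\ge\Gamma$. By Section D.1,
$$0<\sigma_n^2(W)\le\tilde\Phi_k(\tilde x_k)\le\Phi_k(\tilde x_k).$$
Therefore $|P_k^Tu|^2\ge\xi_k$ for every unit $u$, and (1) gives the stated bound. If $\sigma_{\min}(W)>0$, then $\xi_2>\Gamma$ or $\xi_2'>\Gamma'$, so the improvement is strict. ∎

## E. Proofs of the Corollaries

*Proof of Corollary 1.* By reversal, assume $n\le m$. Let $s$ and $t$ be the chains at level $\sigma$ with gaps $\lambda_{\min}(D_l)$ and $\lambda_{\max}(D_l)$. Lemma A.1 and the last term of (1) give $\lambda_{\min}(\mathcal T)\ge\sigma^2/s_L$. Since $\min_ls_l\le\sigma^{2/L}$, we have $s_L\le\sigma^{2/L}+\sum_l\|D_l\|_2$. This proves the second bound.

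Now let $n=m$. Lemma A.1 and its reversal give
$$\lambda_{\min}(\mathcal T)\ge A:=\sum_lT_l,\qquad T_l=\prod_{k<l}s_k\prod_{k>l}t_k .$$
The differences $\delta_l=t_l-s_l$ are nonincreasing, with $\delta_1-\delta_L=\Omega$. The two chains have equal products, so $\delta_1\ge0\ge\delta_L$. Put $b_l=\prod_{k\le l}s_k\prod_{k>l}t_k$. Then $b_0=b_L=\sigma^2$ and $b_{l-1}-b_l=\delta_lT_l$.

Let $j$ be the last index with $\delta_j\ge0$, so that $b_j=\min_lb_l$. The number $\sigma^2-b_j$ is at most both $\delta_1\sum_{l\le j}T_l$ and $|\delta_L|\sum_{l>j}T_l$. The geometric mean of these two bounds is at most $\Omega A/4$. Also, by the arithmetic-geometric mean inequality, $A=\sum_lb_l/s_l\ge b_jL\sigma^{-2/L}$. Together these give $\sigma^2\le A(\sigma^{2/L}/L+\Omega/4)$. ∎

*Proof of Corollary 2.* The loss is nonincreasing, so $\sigma_{\min}(W(t))\ge\nu$. Its total decrease bounds the integral of the squared speed, so the flow exists for all time. Lemma 1 and Theorem 1 give
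$$\dot{\mathcal L}\le-\gamma\,\alpha(\sigma_{\min}(W(t)))\,(\mathcal L-f^*).$$
Parts 1 and 2 follow by integration, since $\alpha$ is increasing and continuous.

For part 3, take the minimizing weights of Theorem 2, and let $W^*$ be their product. They form an equilibrium with linearization $-J^*J$, where $J$ is the differential of the product map and $JJ^*=\mathcal T$. So $-\alpha(\sigma)<0$ is an eigenvalue of the linearization.

For every negative eigenvalue $-a$ of the linearization of a smooth vector field at an equilibrium, some solution approaches the equilibrium at a distance $d(t)$ with $t^{-1}\log d(t)\to-a$ (Hartman, 1964, Chapter IX, Theorem 6.1). Take such a solution for $a=\alpha(\sigma)$. By conservation, its imbalance is $D$.

Near the equilibrium, $\mathcal L\le Cd^2$, the speed is at most $C\sqrt{\mathcal L}$, and $\dot{\mathcal L}\le-\alpha(\sigma)\mathcal L$. Integrating the speed from $t$ to $\infty$ gives $d\le C'\sqrt{\mathcal L}$. Hence $t^{-1}\log\mathcal L(t)\to-2\alpha(\sigma)$. ∎
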